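# Gradual Release under Pure Differential Privacy Is Asymptotically Lossless at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koufogiannis, Han and Pappas conjectured that a privacy level can, in general, be relaxed in stages without loss of accuracy. We prove an asymptotic form of this conjecture under pure differential privacy. Consider any task with $N$ possible responses and failure probability at most $\beta$ on every input, and let $h=\ln N/\ln(1/\beta)$. As $h\to0$, one gradual release matches the best single release at every level, with a budget larger only by the factor $1+\sqrt{2h\ln(1/h)}+O(\sqrt h)$. The second term is optimal, including its constant, when $\ln(1/h)=o(\ln N)$. Asymptotic losslessness extends to the worst-case error of arbitrary queries from databases to $\mathbb R^n$, when $n=o(\ln(1/\beta))$ and the level is at most $\frac12\ln(1/\beta)$. With no extra budget, any expected loss in $[0,1]$ over $N$ responses stays within a factor $\exp(11\sqrt{\ln N\ln(1/R)})$ of its single-release optimum $R>0$. This is also tight, up to the constant.

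## 1 Background and Problem Motivation

A statistic published under differential privacy [1] often has to be published again with more accuracy. An operator may start cautiously and find the result too noisy, or a buyer may return to pay for a better answer. Earlier responses cannot be withdrawn, so the new privacy level must cover all of them. The question is how much the earlier responses damage the later ones.

Koufogiannis, Han and Pappas [2], [3] showed that there is no damage for the Laplace mechanism. They coupled the noise across levels so that the whole history is as private as its last response, and conjectured that such gradual release is intrinsic to differential privacy. Their coupling became the basis of accuracy-first learning [4], [5]. Lossless couplings are now known for Gaussian noise [3], [5], for randomized response [6], and for additive noise families ordered by convolution [7]. Exactly or approximately optimal multi-level mechanisms are also known for counts [8]. Each of these constructions relies on the form of a particular distribution.

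For arbitrary mechanisms, the only method known to us is composition along a doubling sequence of levels [4], [7]. Under a budget $t$ it guarantees only the accuracy of level $t/4$. This matters most when failures must be rare: a failure probability of $e^{-tD}$ can become $e^{-tD/4}$.

Two nearby settings are different. Under continual observation [9], the data grow while the level stays fixed. In ex-post tuning [10], mechanisms at many levels are tried, but only one response is published.

In this work, we show that the conjecture holds for every task with finitely many responses in the limit of high confidence, and we find the exact rate at which the overhead vanishes. No structure is assumed on the data or the loss, and the mechanisms at different levels may be unrelated. We then treat vector-valued queries and expected losses. Our lower bounds show that the overhead is not zero in general. All results concern pure privacy, and they are informative only when the failure probability, or the risk, is far below the reciprocal of the number of responses.

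The closest earlier idea appears in the $K$-norm mechanism [11] and its $\ell_\infty$ case [12]: at high confidence, several counts released together cost little more than one. That phenomenon concerns a single release at a single level. Here it is obtained for arbitrary mechanisms, one response at a time, with each prefix private at its own level. We also use the exponential mechanism [13], distance-based scores as in [14], and packing arguments as in [11]. The conclusion is similar in spirit to the near successive refinability of sources in rate-distortion theory [15].

## 2 Main Results

The private data $u$ lie in a metric space $(\mathcal U,d)$. As in [2], [16], a mechanism $Q$ is *$\epsilon$-private* if
$$\mathbb P(Qu\in S)\le e^{\epsilon d(u,v)}\,\mathbb P(Qv\in S)$$
for all $u,v$ and $S$. For databases under the Hamming distance, this is $\epsilon$-differential privacy. We write $Q(y|u)=\mathbb P(Qu=y)$.

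We seek jointly distributed responses $(Y_t)_{t\ge t_0}$ with two properties:

- For each $t$, the history $(Y_s)_{s\le t}$ is $t$-private. Such a process is called a *gradual release*.
- For each $t$, the response $Y_t$ is nearly as accurate as the best single $t$-private response.

The initial level $t_0>0$ is arbitrary, and no upper bound below depends on it. Throughout, $N\ge2$, and the constants in $O(\cdot)$ are absolute.

The first result concerns one relaxation. It replaces the sum of two privacy levels by nearly their maximum.

**Theorem 1.** *Let $Q_1$ be $\epsilon_1$-private with $M$ possible responses, and let $Q_2$ be $\epsilon_2$-private with $N$ possible responses, where $\epsilon_1\le\epsilon_2$. For every $\gamma\in(0,1]$ there is a $(1+\gamma)\epsilon_2$-private mechanism $(Y_1,Y_2)$ such that, on every input $u$, $Y_1$ is distributed as $Q_1u$ and*
$$\mathbb P(Y_2=y)\le M N^{8/\gamma}\,Q_2(y|u)\quad\text{for all }y.$$

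Under independent sampling, the joint likelihood is a product, and privacy levels add. In our construction it behaves like a minimum. When the first response is unlikely under the true data, the second is allowed to be equally unlikely. The first mechanism need not have been designed with a later relaxation in mind.

The second result treats all levels at once. For $\beta\in(0,1)$, put
$$h=\frac{\ln N}{\ln(1/\beta)}.$$

**Theorem 2.** *If $h$ is below an absolute constant, there is a number*
$$C=1+\sqrt{2h\ln(1/h)}+O(\sqrt h)$$
*with the following property. For each $\epsilon>0$, let $Q_\epsilon$ be any $\epsilon$-private mechanism with at most $N$ responses. Then there are a gradual release $(Y_t)_{t\ge t_0}$ and data-independent levels $\epsilon(t)\in[t/C,t]$ such that, for every $t\ge t_0$, every input $u$ and every set $S$,*
$$\mathbb P(Q_{\epsilon(t)}u\in S)\le\beta\quad\Longrightarrow\quad\mathbb P(Y_t\in S)\le\beta .$$

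Thus every guarantee that $Q_{\epsilon(t)}$ gives on an input with confidence $1-\beta$ is inherited by $Y_t$. The process does not need to know which levels will be requested. Each update takes $O(N)$ operations, given the probabilities $Q_\epsilon(\cdot|u)$ at the true data.

To state optimality, define a *task* as a data space, a finite set of responses and a loss $\ell(u,y)\in[0,\infty]$. Let $\alpha(\epsilon)$ be the least $\alpha$ for which some $\epsilon$-private $Q$ satisfies $\mathbb P(\ell(u,Qu)>\alpha)\le\beta$ for all $u$. The least value exists because the response set is finite and pointwise cluster points of $\epsilon$-private mechanisms are $\epsilon$-private.

The *price* $P(N,\beta)$ is the infimum of those $C$ for which every task with at most $N$ responses has, for every $t_0$, a gradual release with
$$\mathbb P\big(\ell(u,Y_t)>\alpha(t/C)\big)\le\beta\quad\text{for all }u\text{ and }t\ge t_0. \tag{1}$$
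Doubling gives $P\le4$, and losslessness would mean $P=1$.

**Theorem 3.** *If $h\to0$ and $\ln(1/h)=o(\ln N)$, then*
$$P(N,\beta)=1+(1+o(1))\sqrt{2h\ln(1/h)}.$$
*The lower bound already holds for databases under the Hamming distance.*

For numerical queries, the dimension takes the place of $\ln N$. The query may be nonlinear and unbounded.

**Theorem 4.** *Let $\mathcal U$ be a connected graph with its path metric, such as a space of databases. Let $q:\mathcal U\to\mathbb R^n$ be any query, and fix any norm on $\mathbb R^n$. Let $\alpha(\epsilon)$ be the infimum of the radii $r$ for which some $\epsilon$-private $Q$ satisfies $\mathbb P(\|Qu-q(u)\|>r)\le\beta$ for all $u$. If $\tau=n/\ln(1/\beta)$ is below an absolute constant, there are $C=1+O(\sqrt\tau\ln(1/\tau))$ and a gradual release such that*
$$\mathbb P\big(\|Y_t-q(u)\|>C\,\alpha(t/C)\big)\le\beta\quad\text{for all }u\text{ and }t_0\le t\le\tfrac12\ln(1/\beta).$$

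The last result compares with the single-release optimum at exactly the same level, and it allows random data. Take any family of probability measures $\pi_\theta$ on $\mathcal U$ and measurable losses $\ell_\theta(u,y)\in[0,1]$ over $N$ responses. Define
$$\operatorname{Risk}(Q)=\sup_\theta\int\sum_y\ell_\theta(u,y)\,Q(y|u)\,d\pi_\theta(u). \tag{2}$$
This includes worst-case, Bayesian and statistical minimax risks. Let $R(\epsilon)$ be the infimum of (2) over $\epsilon$-private mechanisms.

**Theorem 5.** *If $R(\epsilon)>0$ for all $\epsilon>0$, there is a gradual release with*
$$\operatorname{Risk}(Y_t)\le R(t)\exp\Big(11\sqrt{\ln N\,\ln(1/R(t))}\Big)\quad\text{for all }t\ge t_0.$$
*The statement is false with $1/100$ in place of $11$, even for worst-case risks on databases.*

In particular, gradual release preserves error exponents. Suppose that a problem with $m$ samples has $e^{o(m)}$ responses and optimal risk $e^{-mI(\epsilon)+o(m)}$. Then one gradual release attains the exponent $I(t)$ at every level $t\ge t_0$. This applies to hypothesis testing, where the known near-optimal test statistic changes with $\epsilon$ [17], so that there is no fixed statistic whose noise could be reduced.

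## 3 Proofs

Call $g:\mathcal U\to[0,\infty)$ *$c$-regular* if $g(u)\le e^{cd(u,v)}g(v)$ for all $u,v$. Such a function is either positive everywhere or zero everywhere. Sums and minima of $c$-regular functions are $c$-regular. The constants add under products and quotients, and $g^p$ is $pc$-regular for $p>0$. A mechanism with finitely many responses is $c$-private exactly when all its likelihoods are $c$-regular. We discard histories whose likelihood is zero.

A *$c$-profile* is a family $(g_y)$ of at most $N$ functions, each $c$-regular, with $\max_y g_y(u)=1$ for every $u$. An $\epsilon$-private mechanism $Q$ with at most $N$ responses gives the $\epsilon$-profile
$$g_y(u)=\min\{1,\,NQ(y|u)\}. \tag{3}$$

### 3.1 A Single Relaxation

All the upper bounds rest on one lemma.

**Lemma 6.** *Let $f:\mathcal U\to(0,1]$ be $c$-regular, let $(g_y)$ be a $c$-profile, and let $\gamma\in(0,1]$. There are $(1+\gamma)c$-regular functions $f_y$ with*
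$$\sum_y f_y=f\qquad\text{and}\qquad f_y\le N^{7/\gamma}g_y .$$

*Proof.* Put $\delta=\gamma/4$ and $x_0=\delta^{-1}\ln\big((N+1)(1-\delta)\big)>0$. Define the continuous nonincreasing function
$$w(x)=\begin{cases}1,&x\le0,\\ (1+1/N)e^{-\delta x}-1/N,&0\le x\le x_0,\\ w(x_0)\,e^{x_0-x},&x\ge x_0.\end{cases}$$
Here $w(x_0)=\delta/((1-\delta)N)$, and $-w'=\min\{w,\delta(w+1/N)\}$ on $(0,\infty)$. Three facts follow:

1. The difference quotients of $\ln w$ lie in $[-1,0]$.
2. The function $\ln(w+1/N)$ is $\delta$-Lipschitz.
3. We have $w(x)\le e^{x_0-x}\le N^{7/\gamma}e^{-x}$, since $(N+1)^4\le N^7$.

Pad the profile with zero functions so that it has exactly $N$ members. With the convention $w(\infty)=0$, set
$$w_y=w\Big(\ln\frac f{g_y}\Big),\qquad W=\sum_yw_y,\qquad f_y=\frac{f\,w_y}{W}. \tag{4}$$
Clearly $\sum_yf_y=f$. At each $u$, some $y$ has $g_y(u)=1\ge f(u)$, so $W\ge1$. Fact 3 then gives $f_y\le N^{7/\gamma}g_y$.

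It remains to check regularity. Write $\Delta$ for the difference between the values at two inputs. If $g_y>0$, Fact 1 gives some $\theta\in[0,1]$ with
$$\Delta\ln(fw_y)=(1-\theta)\,\Delta\ln f+\theta\,\Delta\ln g_y .$$
Hence $fw_y$ is $c$-regular.

By Fact 2, each $w_y+1/N$ is $2\delta c$-regular, and so is their sum $W+1$. On the interval $W\ge1$, the derivative of $\ln W$ with respect to $\ln(W+1)$ is at most $2$. Hence $W$ is $\gamma c$-regular, and $f_y$ is $(1+\gamma)c$-regular. ∎

*Proof of Theorem 1.* For each first response $z$, apply Lemma 6 with $c=\epsilon_2$, $f=Q_1(z|\cdot)$ and the profile (3) of $Q_2$. Let $f_y$ be the likelihood of the pair $(z,y)$. In other words, after releasing $z$, sample $y$ with probability $w_y(u)/W(u)$. Summing over $z$ gives $\mathbb P(Y_2=y)\le MN^{1+7/\gamma}Q_2(y|u)$. ∎

### 3.2 Multiple Relaxations

Iterating Theorem 1 would lose a factor $N$ for every earlier response. To avoid this, we apply Lemma 6 only to a window of recent responses. The older ones were released at much smaller levels, so their cost can simply be added.

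From now on, write
$$K=\ln(1/\beta),\qquad L=\ln(1/h).$$

**Proposition 7.** *Let $h$ be small enough, and put $\eta=\sqrt{hL/2}+5\sqrt h$. Let $\epsilon_0>0$ and $\epsilon_m=\epsilon_0e^{\eta m}$, and let $Q_m$ be $\epsilon_m$-private with at most $N$ responses. There are a number $C'=1+\sqrt{hL/2}+O(\sqrt h)$, at least $1$ and depending only on $h$, and responses $X_0,X_1,\dots$ such that:*

- *$(X_0,\dots,X_m)$ is $C'\epsilon_m$-private;*
- *on every input $u$, $\mathbb P(Q_mu\in S)\le\beta$ implies $\mathbb P(X_m\in S)\le\beta/2$.*

*Proof.* Set
$$\gamma=\sqrt h,\qquad \omega=\Big\lceil\frac{L}{2\eta}\Big\rceil,\qquad\kappa=h\Big(\omega+\frac7\gamma+3\Big),\qquad c_m=(1+\kappa)\epsilon_m .$$
Then $e^{-\eta\omega}\le\gamma$ and $\kappa=\sqrt{hL/2}+O(\sqrt h)\le1$. The functions
$$g_{m,y}=\min\{1,NQ_m(y|\cdot)\}^{1+\kappa}$$
form a $c_m$-profile.

We construct the likelihoods $p_m$ of the histories $(x_0,\dots,x_m)$ by induction, so that they are $(1+3\gamma)c_m$-regular. For negative indices, let $p_m=1$.

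Fix a history up to time $m-1$, and put $m'=m-1-\omega$. The function $f=p_{m-1}/p_{m'}$ is the conditional probability of the most recent responses, of which there are at most $\omega$. Thus $f\le1$. Since $\eta\ge5\gamma$ and $\gamma$ is small, $f$ is regular with constant at most
$$(1+3\gamma)(e^{-\eta}+\gamma)\,c_m\le c_m .$$
Apply Lemma 6 to $f$ and $(g_{m,y})$, and define the likelihood of the history extended by $y$ as $p_m=p_{m'}f_y$. These likelihoods sum over $y$ to $p_{m-1}$. Their regularity constant is at most
$$(1+3\gamma)\gamma c_m+(1+\gamma)c_m\le(1+3\gamma)c_m .$$
This completes the induction and proves privacy with $C'=(1+3\gamma)(1+\kappa)$.

For accuracy, sum over histories. The likelihoods $p_{m'}$ sum to one, and the recent responses take at most $N^\omega$ values. Therefore
$$\mathbb P(X_m=y)\le N^{\omega+7/\gamma}g_{m,y}(u).$$
If $\mathbb P(Q_mu\in S)\le\beta$, then $\sum_{y\in S}g_{m,y}(u)\le N^2\beta^{1+\kappa}$. Since $\beta^\kappa=N^{-\omega-7/\gamma-3}$, we get $\mathbb P(X_m\in S)\le\beta/N\le\beta/2$. ∎

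*Proof of Theorem 2.* Apply Proposition 7 with $\epsilon_0=t_0/C'$ and $Q_m=Q_{\epsilon_m}$. Given $t$, take the largest $m$ with $C'\epsilon_m\le t$, and set $Y_t=X_m$ and $\epsilon(t)=\epsilon_m$. The claim holds with $C=e^\eta C'=1+\sqrt{2hL}+O(\sqrt h)$. ∎

Choosing each $Q_\epsilon$ to attain $\alpha(\epsilon)$ gives the upper bound in Theorem 3.

### 3.3 Vector-Valued Queries

*Proof of Theorem 4.* At each level, a cheap independent mechanism locates $q(u)$ roughly. A response from a finite set then supplies the fine position.

Use the levels of Proposition 7 with $N=\lceil\tau^{-3n}\rceil$. Then $h=\Theta(\tau\ln(1/\tau))$ and $\eta=\Theta(\sqrt\tau\ln(1/\tau))$. Fix a level $\epsilon=\epsilon_m\le K/2$ with $\alpha(\epsilon)<\infty$. At the other levels, constant responses suffice.

Suppose that $Q$ is $\epsilon$-private and achieves radius $r$. If $d(u,v)\le K/(2\epsilon)$, then $Qu$ is within $r$ of both $q(u)$ and $q(v)$ with probability at least $1-\beta-\sqrt\beta>0$. Cutting a shortest path into pieces of length $\lfloor K/(2\epsilon)\rfloor\ge K/(4\epsilon)$ gives, for all $u,v$,
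$$\|q(u)-q(v)\|\le r\big(2+8\epsilon d(u,v)/K\big). \tag{5}$$
If $\alpha(\epsilon)=0$, then $q$ is constant and the theorem is trivial. Otherwise, fix such a $Q$ with $r=(1+\tau)\alpha(\epsilon)$.

Let $\mathcal N$ be a maximal $\tau r$-separated subset of $\mathbb R^n$. By comparing volumes, a ball of radius $x$ contains at most $(1+2x/(\tau r))^n$ points of $\mathcal N$. Put $\rho=96r/\tau$.

*Rough position.* For $y\in\mathcal N$, let $A_y=\{v:\|q(v)-y\|\le r\}$. Sample $Z_m\in\mathcal N$ with weights $\exp(-\tau\epsilon\,d(u,A_y)/2)$, where an empty $A_y$ has weight zero. At least one weight equals $1$.

For $i\ge1$, consider the points with $i\rho\le\|y-q(u)\|<(i+1)\rho$. By (5), each of them satisfies
$$\epsilon\, d(u,A_y)\ge K(96i/\tau-3)/8\ge 6Ki/\tau,$$
so its weight is at most $e^{-3Ki}$. For small $\tau$, there are at most $(400i/\tau^2)^n\le e^{Ki}$ such points. The weights are therefore summable, and
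$$\mathbb P(\|Z_m-q(u)\|\ge\rho)\le\sum_{i\ge1}e^{-2Ki}\le\beta/2.$$
The weights and their sum are $\tau\epsilon/2$-regular, so $Z_m$ is $\tau\epsilon$-private.

*Fine position.* Color $\mathcal N$ greedily so that points of the same color are more than $4\rho$ apart. This needs at most $(1+768/\tau^2)^n\le N$ colors. Let $Q_m$ round the output of $Q$ to a nearest point of $\mathcal N$ and report its color. By Proposition 7, with probability at least $1-\beta/2$, the response $X_m$ is the color of some $y\in\mathcal N$ within $(1+\tau)r$ of $q(u)$.

When both steps succeed, $y$ is the unique point of color $X_m$ within $2\rho$ of $Z_m$. Release this point, or the origin if there is none. The error is at most $(1+\tau)^2\alpha(\epsilon_m)$ with probability at least $1-\beta$.

Draw the $Z_m$ independently of one another and of the $X_m$. The history up to time $m$ is then $C''\epsilon_m$-private, where
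$$C''=C'+\frac{\tau}{1-e^{-\eta}}=1+O(\sqrt\tau\ln(1/\tau)).$$
Take $\epsilon_0=t_0/C''$, and at level $t$ use the largest $m$ with $C''\epsilon_m\le t$. The theorem follows with $C=\max\{e^\eta C'',(1+\tau)^2\}$. ∎

### 3.4 Expected Loss

*Proof of the upper bound in Theorem 5.* Formula (2) makes sense for any nonnegative functions in place of $Q(y|\cdot)$. Define
$$F(\epsilon)=-\ln\inf\{\operatorname{Risk}(g/N):g\text{ is an }\epsilon\text{-profile}\}.$$
By (3), $F(\epsilon)\ge\ln(1/R(\epsilon))\ge0$. Lemma 6 with $f=1$ and $\gamma=1$ gives $R(2\epsilon)\le N^8e^{-F(\epsilon)}$, so $F$ is finite. It is also nondecreasing.

The measure $N^{-1}\ell_\theta(u,y)\,d\pi_\theta(u)$ on pairs $(u,y)$ has mass at most one. For $p\in(0,1]$, Hölder's inequality therefore gives
$$\operatorname{Risk}(g^p/N)\le\operatorname{Risk}(g/N)^p,\qquad\text{and hence}\qquad F(p\epsilon)\ge pF(\epsilon). \tag{6}$$
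Together with monotonicity, this shows that $F$ is continuous.

Let $a_m=\sqrt{F(t_0)/\ln N}+m$. Choose levels $t_1<t_2<\cdots$ with $F(t_m)=a_m^2\ln N$, for as long as such levels exist. If there are infinitely many, they tend to infinity. Put $\gamma_m=1/(a_m+1)$. By (6), for $m\ge1$,
$$t_{m-1}\le\frac{a_{m-1}^2}{a_m^2}\,t_m\le\frac{t_m}{1+\gamma_m}.$$

At step $m$, choose a $t_m$-profile $g$ with $\operatorname{Risk}(g/N)\le2e^{-F(t_m)}$, and let $p=1/(1+\gamma_m)$. Apply Lemma 6, with parameter $\gamma_m$ and $c=pt_m$, to the profile $g^p$ and to the likelihood of each earlier history. For $m=0$, take $f=1$. By induction, the history up to step $m$ is $t_m$-private.

There are at most $N^m$ earlier histories, so the new response $X_m$ satisfies
$$\operatorname{Risk}(X_m)\le N^{m+1+7/\gamma_m}\big(2e^{-F(t_m)}\big)^p\le N^{-(a_m^2-9a_m-9)}.$$
The last step uses $m\le a_m$, $2\le N$ and $pa_m^2\ge a_m^2-a_m$. With $z=a_m+1$, this bound is at most $N^{-(z^2-11z)}$.

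Let $Y_t=X_m$ for the largest $m$ with $t_m\le t$, and define $a\ge0$ by $R(t)=N^{-a^2}$. Then $a^2\ln N\le F(t)\le z^2\ln N$. If $a\ge11$, it follows that $\operatorname{Risk}(Y_t)\le N^{-(a^2-11a)}$. If $a<11$, the same bound holds because risks are at most one. This is the claimed inequality. ∎

### 3.5 Lower Bounds

Both lower bounds use one construction, in which keeping up with the budget forces a mechanism to answer many different questions about the same individuals.

We work in the limit $h\to0$ with $L=o(\ln N)$. Put $\gamma=\sqrt h$, so that $e^{\gamma K}=N^{1/\gamma}$.

**The task.** The parameters are an integer $J\le\lceil h^{-2}\rceil$ and, for $0\le j\le J$, levels $\epsilon_j\le1$ and numbers $K_j\in[K,2K]$. Set
$$k=\lceil1/h\rceil,\qquad b=\Big\lfloor\log_2\frac N{(J+1)k}\Big\rfloor,\qquad D_j=\Big\lceil\frac{(1+10\gamma)K_j}{\epsilon_j}\Big\rceil .$$
Then $J$, $k$ and $b$ are $N^{o(1)}$, while $2^b=N^{1-o(1)}$. Also,
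$$(1+10\gamma)K_j\le\epsilon_jD_j\le(1+11\gamma)K_j. \tag{7}$$

A database consists of $2\max_jD_j$ individuals. In each column $j$, each individual holds a string in $\{0,1\}^b$ and a symbol in $\{1,\dots,k\}$. The distance between two databases is the number of individuals on which they differ.

A response is a triple $(j,z,\sigma)$ consisting of a *label* $j$, a string $z$ and a symbol $\sigma$. There are at most $N$ responses. The response is *wrong* if one of the following holds in column $j$:

- in some bit position, all of the first $2D_j$ individuals disagree with $z$;
- all of the first $D_j$ individuals hold the symbol $\sigma$.

**Lemma 8.** *For each $j$, some $\epsilon_j$-private mechanism always responds with label $j$ and is wrong with probability at most $e^{-K_j}$ on every database.*

*Proof.* For a response $y$ with label $j$, let $r_y(u)$ be the distance from $u$ to the databases on which $y$ is wrong. The majority bits and the rarest symbol give a response with $r_y(u)\ge(1-h)D_j$. With $c=\epsilon_j/(1+\gamma)$, the functions
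$$g_y=\min\{1,\ e^{c(r_y-(1-h)D_j)}\}$$
therefore form a $c$-profile. For a wrong response,
$$g_y=e^{-(1-\gamma)\epsilon_jD_j}\le e^{-(1+8\gamma)K_j}.$$
Lemma 6 with $f=1$ gives an $\epsilon_j$-private mechanism that is wrong with probability at most $N^{8/\gamma}e^{-(1+8\gamma)K_j}\le e^{-K_j}$. ∎

**Test databases.** Fix integers $s_j\le D_j$, and let $A=(A_0,\dots,A_J)$ consist of independent uniform strings. Define the database $u(A)$ as follows. In column $j$, the first $2s_j$ individuals hold $A_j$, the next $D_j-s_j$ hold $0^b$, and the next $D_j-s_j$ hold $1^b$. All other entries have fixed values.

A *configuration of size $M\ge0$* consists of a pair $(i,j)$ and further pairs $(i_1,j_1),\dots,(i_M,j_M)$, where $i_r<i$, the $j_r$ are distinct, and $2s_{j_r}\le D_j$. Given responses $X_0,\dots,X_J$, it *occurs* if $X_i$ has label $j$ and each $X_{i_r}$ has label $j_r$ and string $A_{j_r}$.

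**Lemma 9.** *Suppose that, for each $i$, $(X_0,\dots,X_i)$ is $t_i$-private and $X_i$ is wrong with probability at most $\beta_i$ on every database. On the random database $u(A)$:*

*(a) $X_i$ has label $j$ and a string other than $A_j$ with probability at most $b\,\beta_i\,e^{t_i(D_j-s_j)}$.*

*(b) A given configuration of size $M$ occurs with probability at most $k\,2^{-bM}\beta_i\,e^{t_iD_j}$.*

*Proof.* For (a), fix a bit position. Changing $D_j-s_j$ individuals makes the first $2D_j$ individuals agree with $A_j$ in that position. A response with label $j$ that disagrees there is then wrong. Apply privacy and sum over the $b$ positions.

For (b), fix a symbol $\sigma$ and all strings other than $A_{j_1},\dots,A_{j_M}$. Form a database $v$ by setting these $M$ strings to zero and giving the first $D_j$ individuals the symbol $\sigma$ in column $j$. For each of the $2^{bM}$ values of these strings, $u(A)$ differs from $v$ only among the first $D_j$ individuals.

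For each such value, consider the set of histories $(X_0,\dots,X_i)$ in which the configuration occurs and $X_i$ has symbol $\sigma$. These sets are disjoint, and on all of them $X_i$ is wrong for $v$. Their probabilities under $v$ thus sum to at most $\beta_i$. By privacy, their probabilities under the respective databases $u(A)$ sum to at most $\beta_ie^{t_iD_j}$. Average over $A$ and sum over $\sigma$. ∎

*Proof of the lower bound in Theorem 3.* Fix $\zeta\in(0,1)$, and set
$$\lambda=(1-\zeta)\sqrt{2hL},\qquad h'=(1-\zeta)h.$$
Note that $\gamma=o(\lambda)$ and $\lambda^2=o(\gamma)$. Choose
$$J=\lceil h^{-2}\rceil,\qquad K_j=K,\qquad\epsilon_j=e^{\gamma(j-J)},\qquad s_j=\lceil2\lambda D_j\rceil .$$
Give a wrong response loss $J+1$, and give any other response with label $j$ loss $J-j$. By Lemma 8, $\alpha(\epsilon_i)\le J-i$.

Suppose that (1) holds with $C=e^\lambda$. Let $X_i$ be the response at level $t_i=e^\lambda\epsilon_i$. On every database, $X_i$ is wrong or has label below $i$ with probability at most $\beta$. We derive a contradiction in three steps.

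*Step 1: a typical outcome.* For $j\ge i$, (7) gives
$$t_i(D_j-s_j)\le e^\lambda(1-2\lambda)(1+11\gamma)K\le(1-\gamma)K.$$
The bound in Lemma 9(a) is then at most $bN^{-1/\gamma}$. So, on $u(A)$, with probability $1-o(1)$, every $X_i$ has a label $j\ge i$ and the string $A_j$.

Call a configuration *cheap* if $t_iD_j\le K(1+(M-1)h')$. There are at most $(J+1)^{2M+2}$ configurations of size $M$. By Lemma 9(b), some cheap configuration occurs with probability at most
$$\sum_{M\ge0}(J+1)^{2M+2}\,k\,2^{-bM}N^{(1-\zeta)(M-1)}=o(1).$$
Fix an outcome in which all labels and strings are as above and no cheap configuration occurs.

*Step 2: many recent answers force small advances.* Call an index $i$ an *upgrade* if its label $j$ exceeds all earlier labels, and call $\gamma j$ its *position*. The last upgrade has position $\gamma J$. Put
$$\Lambda=\ln\frac1{7\lambda}=(1+o(1))\frac L2,\qquad M^*=\lceil2\lambda/h'\rceil .$$
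If $0\le\gamma(j-j')\le\Lambda$, then $2s_{j'}\le6\lambda(1+\gamma)e^\Lambda D_j\le D_j$.

Suppose that an upgrade $i$, with label $j$, has at least $M$ earlier upgrades whose positions are within $\Lambda$ of its own, where $0\le M\le M^*$. Together with $M$ of them, it forms a configuration that occurs and is therefore not cheap. By (7),
$$e^{\lambda-\gamma(j-i)}(1+11\gamma)>1+(M-1)h'.$$
Taking logarithms, and using $|(M-1)h'|\le2\lambda$, we obtain
$$\gamma(j-i+1)\le G_M,\qquad\text{where }G_M=\lambda+13\gamma-Mh'. \tag{8}$$
For $i=0$, this shows that the first upgrade has position at most $G_0<1$. For $i>0$, the preceding upgrade has label at least $i-1$, so its position is within $G_M$ of $\gamma j$.

*Step 3: small advances force more answers.* For every $M\ge0$,
$$(M+1)G_M\le\frac{(\lambda+13\gamma+h')^2}{4h'}=(1-\zeta+o(1))\frac L2\le\Lambda. \tag{9}$$
We claim that, for $M\le M^*$, every upgrade at a position $x\ge M(\Lambda+1)$ has at least $M$ earlier upgrades in $[x-\Lambda,x)$.

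The claim is trivial for $M=0$. Assume it for some $M<M^*$, and let $x\ge(M+1)(\Lambda+1)$. Each upgrade in $[x-\Lambda,x]$ has position at least $M(\Lambda+1)+1$. It is therefore not the first upgrade, and by (8) its predecessor is within $G_M$. By (9), we can step back from $x$ through $M+1$ predecessors without leaving the interval. This proves the claim.

Since $\gamma J\ge h^{-3/2}\ge M^*(\Lambda+1)$, inequality (8) applies to the last upgrade with $M=M^*$. Its left side is positive, whereas $G_{M^*}\le13\gamma-\lambda<0$. This contradiction shows that $P(N,\beta)\ge e^\lambda$. As $\zeta$ was arbitrary, Theorem 3 follows. ∎

*Proof of the lower bound in Theorem 5.* Choose
$$J=\lceil30/\gamma\rceil,\qquad K_j=(1+j/J)K,\qquad\epsilon_j=e^{20\gamma(j-J)},\qquad s_j=\lceil20\gamma D_j\rceil .$$
Give a wrong response loss $1$, and give any other response with label $j$ loss $e^{-K_j}$. Use the worst-case expected loss. By Lemma 8,
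$$e^{-2K}\le R(\epsilon_i)\le2e^{-K_i}.$$

Suppose that, for every $i$, the response $X_i$ of a gradual release at level $t_i=\epsilon_i$ has risk at most $\beta_i=e^{-K_i+K/(2J)}$. Then $X_i$ is wrong with probability at most $\beta_i$. Note that $K/(2J)=(1+o(1))\gamma K/60$. On $u(A)$, three events are unlikely:

- By Markov's inequality, $X_i$ has a label below $i$ with probability at most $e^{-K/(2J)}$.
- For $j>i$, (7) gives $\epsilon_iD_j\le e^{-8\gamma}K_i\le K_i-4\gamma K$. By Lemma 9(b) with $M=0$, $X_i$ has label $j$ with probability at most $ke^{-3\gamma K}$.
- We have $\epsilon_i(D_i-s_i)\le K_i-9\gamma K$. By Lemma 9(a), $X_i$ has label $i$ and a string other than $A_i$ with probability at most $be^{-8\gamma K}$.

Hence, with probability at least $1/2$, every $X_i$ has label $i$ and string $A_i$.

Since $D_j=O(D_J)$, we have $2s_j\le D_J$ for all $j$. Apply Lemma 9(b) to the configuration consisting of $(J,J)$ and the pairs $(i,i)$ with $i<J$. It gives
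$$\tfrac12\le k\,2^{-bJ}e^{23\gamma K}\le k\,e^{-(7-o(1))\gamma K},$$
which is impossible.

Therefore, at some level $\epsilon_i$, the risk exceeds $\frac12e^{K/(2J)}R(\epsilon_i)$. Since $\gamma K=\sqrt{K\ln N}$ and $\ln(1/R(\epsilon_i))\le2K$, the factor $\frac12e^{K/(2J)}$ eventually exceeds $\exp\big(\frac1{100}\sqrt{\ln N\,\ln(1/R(\epsilon_i))}\big)$. ∎
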